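# On the Learnability of Hidden Markov Models from Examples and Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the set of strings generated by an arbitrary hidden Markov model can be learned in polynomial time from the model's own output and membership queries. No assumption is made on mixing, observability or determinism. This follows from a more general theorem: from examples generated by a hidden Markov model one can efficiently construct an explicit distribution that passes any adaptively chosen black-box tests, however complex these tests are.

**Keywords.** Pac-learning, hidden Markov models, membership queries, distillation.

## 1 Introduction

Hidden Markov models (HMM's) describe sequences produced by a finite mechanism whose state cannot be observed. Under standard assumptions they cannot be learned efficiently from their output alone, since they can generate noisy parities [12]. Terwijn [13] considered a more modest task, the *HMM Learning Problem*. Given strings generated by a HMM, one has to find a set that contains most of its output and few of the strings that it cannot generate. He reduced the learning of finite automata under the uniform distribution to this task, and referred to Kharitonov [10] for hardness. (The usual reduction from formulas to automata does not preserve the uniform distribution. Daniely and Vardi [5] later proved the required hardness assuming local pseudorandom generators.)

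For deterministic automata, membership queries remove the cryptographic obstacle [1]. It is natural to ask whether they do so for HMM's. Positive examples together with membership queries are also the resources in Valiant's original model, see [6]. However, the strings generated by a HMM form the language of a *nondeterministic* automaton, and distribution-free learning of these is hard even with membership queries, under cryptographic assumptions [2].

The known efficient algorithms either restrict the HMM or use stronger queries. Spectral methods need nondegeneracy conditions [8,12]. Multiplicity automata can be learned from exact values and counterexamples [3]. Kakade et al. [9] learn all HMM's from exact conditional probabilities. The strongest result known to us is the following.

**Theorem 1.** (Liu and Moitra [11]) *Given an oracle that samples the continuation of any chosen prefix, the distribution of a HMM with $r$ states on binary strings of length $n$ can be learned to total variation distance $\varepsilon$ in time polynomial in $n$, $r$ and $1/\varepsilon$.*

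Membership queries cannot simulate this oracle. For a noisy parity every membership query is answered positively, so the distribution remains as hard to learn as before. A learner must therefore extract what the queries reveal while other structure in the model stays out of its reach.

We prove that this can be done in polynomial time for *any* black-box tests (Theorem 3). This solves the HMM Learning Problem with membership queries (Theorem 2). It also shows that on data from a HMM every black-box classifier or probabilistic model can be replaced by a small explicit one that is nearly as good (Corollary 4), which includes Theorem 1. As in [11], our hypotheses are polynomially evaluatable but are not themselves HMM's. The reduction in [13] applies equally to such hypotheses.

Several ingredients are borrowed. Growing lists of prefixes and suffixes from counterexamples goes back to Angluin [1], and regressing features of the future on features of the past is familiar from [7,8]. Projecting in relative entropy [4] to keep errors from compounding is the idea of Liu and Moitra [11]. Boosting arguments such as [14] also give distributions that pass prescribed tests, but these call the tests as subroutines, which our hypotheses may not do. The main new step is Theorem 6. It turns a failed test into progress without ever approximating the true conditional distributions.

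## 2 Hidden Markov Models

We use the alphabet $\Sigma=\{0,1\}$. Larger alphabets can be coded in binary at polynomial cost. We write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

**Definition 1.** A HMM $M$ is a finite Markov chain in which each visited state emits a symbol, according to a distribution depending only on that state. The law of the first $n$ symbols is denoted by $\mathcal D_M$, and we identify $M$ with the support of $\mathcal D_M$. A distribution $\mu$ on $\Sigma^n$ has *rank at most $r$* if for every $0\le i\le n$ the matrix $(\mu(uv))_{u\in\Sigma^i,\,v\in\Sigma^{n-i}}$ has rank at most $r$.

If $M$ has $r$ states, conditioning on the state between $u$ and $v$ shows that $\mathcal D_M$ has rank at most $r$. This is the only property of HMM's that we use.

Fix $\mu$ of rank at most $r$ and a position $i$, which we omit from the notation. Split $x\sim\mu$ into $u=x_{\le i}$ and $v=x_{>i}$. Expectations, inner products and norms of functions of $u$, or of $v$, refer to the corresponding marginal of $\mu$. The product of the two marginals is denoted by $\otimes$. Define
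$$(Kf)(v)=\mathrm E[f(x_{\le i})\mid x_{>i}=v].$$
With respect to $\otimes$, the operator $K$ has kernel $\kappa(u,v)=\Pr_\mu[uv]/\Pr_\otimes[uv]$. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 1.** *We have $\|K\|_{\rm HS}^2\le r$, and $\Pr_\mu[A]\le\sqrt{r\Pr_\otimes[A]}$ for every $A\subseteq\Sigma^n$.*

*Proof.* The operator $K$ is a contraction of rank at most $r$, so $\mathrm E_\otimes\kappa^2=\|K\|_{\rm HS}^2\le r$. Apply Cauchy–Schwarz to $\mathrm E_\otimes[\kappa 1_A]$. □

At each position the learner keeps a list of *prefix features* $\phi_j:\Sigma^i\to\mathbb R$ and a list of *suffix features* $\psi_j:\Sigma^{n-i}\to\mathbb R$. Writing $ff^*$ for the operator $h\mapsto\langle f,h\rangle f$, put
$$S=I-\Big(I+\sum_j\phi_j\phi_j^*\Big)^{-1},\qquad P=I-\Big(I+\sum_j\psi_j\psi_j^*\Big)^{-1}.$$
These are self-adjoint and lie between $0$ and $I$. Let $\phi$ and $\psi$ be the column vectors of features, and let
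$$G=I+\mathrm E\,\phi\phi^T,\qquad J=I+\mathrm E\,\psi\psi^T,\qquad C=\mathrm E_\mu\,\psi(v)\phi(u)^T.$$
Then $S$ and $P$ are given by the ridge regression formulas
$$Sf=\phi^TG^{-1}\mathrm E[\phi f],\qquad Pt=\psi^TJ^{-1}\mathrm E[\psi t].\tag{1}$$

The *novelty* of a function $f$ of prefixes is $\mathrm{nov}(f)=\|K(I-S)f\|$, and that of a function $t$ of suffixes is $\mathrm{nov}(t)=\|K^*(I-P)t\|$. The *potential* at position $i$ is
$$V_i=\operatorname{tr}K(I-S)K^*+\operatorname{tr}K^*(I-P)K.$$
By Lemma 1, $0\le V_i\le2r$. The learner will not have to compute novelties or potentials.

**Lemma 2.** *Appending a feature $t$ to one of the lists decreases $V_i$ by at least $\mathrm{nov}(t)^2/(1+\|t\|^2)$.*

*Proof.* Let $t$ be a suffix feature and $t'=(I-P)t$. By the Sherman–Morrison formula, $I-P$ decreases by $t't'^*/(1+\langle t,t'\rangle)$. Hence $V_i$ decreases by $\|K^*t'\|^2/(1+\langle t,t'\rangle)$, and $0\le\langle t,t'\rangle\le\|t\|^2$. Prefix features are symmetric. □

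**Lemma 3.** *For every real function $y(u,v)$,*
$$|\mathrm E_\mu y|\le\sqrt r\Big(\sqrt{\mathrm E_v\,\mathrm{nov}(y(\cdot,v))^2}+\sqrt{\mathrm E_u\,\mathrm{nov}(y(u,\cdot))^2}+\sqrt{\mathrm E_u\|SK^*P\,y(u,\cdot)\|^2}\Big).$$

*Proof.* Let $(Yf)(v)=\mathrm E_u[y(u,v)f(u)]$. Then $\mathrm E_\mu y=\operatorname{tr}K^*Y$. Since $K^*=(I-S)K^*+SK^*(I-P)+SK^*P$, this equals
$$\operatorname{tr}K(I-S)Y^*+\operatorname{tr}SK^*(I-P)Y+\operatorname{tr}SK^*PY.$$
Each of these three operators has rank at most $r$, so its trace is in absolute value at most $\sqrt r$ times its Hilbert–Schmidt norm. Now use $\|S\|\le1$ and the identities $\|AY\|_{\rm HS}^2=\mathrm E_u\|Ay(u,\cdot)\|^2$ and $\|AY^*\|_{\rm HS}^2=\mathrm E_v\|Ay(\cdot,v)\|^2$. □

## 3 Learning Hidden Markov Models with Queries

Throughout, $0<\varepsilon,\delta<1/2$. Our first task is that of [13], with queries added and with circuits as hypotheses.

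**HMM Learning Problem with Membership Queries.** The learner receives $n,r,\varepsilon,\delta$ and examples from $\mathcal D_M$, where $M$ is an unknown HMM with at most $r$ states. It may ask whether $x\in M$ for any $x\in\Sigma^n$. With probability $1-\delta$ it must output a circuit for a set $H$ such that
$$\Pr_{\mathcal D_M}[M-H]+\Pr_{\mathcal U}[H-M]<\varepsilon,$$
where $\mathcal U$ is uniform on $\Sigma^n$.

**Theorem 2.** *The HMM Learning Problem with Membership Queries is solvable in time polynomial in $n,r,1/\varepsilon,1/\delta$. This remains true if $\mathcal U$ is replaced by the distribution of a second unknown HMM with at most $r$ states, from which examples are given.*

For the general task we need some terminology. A *predictor* is a circuit, without oracle gates, that computes rational probabilities $Q(0|u)$ and $Q(1|u)$ with sum 1 for every $u$ of length less than $n$. It defines a distribution $Q$ on $\Sigma^n$ that can be evaluated and sampled efficiently. (We allow coins of rational bias, which can be simulated with exponentially small error.)

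A *test* is any function $g:\Sigma^n\to[0,1]$, given as a black box that returns values to a requested number of bits. A *critic* receives a predictor $Q$ and either accepts it or returns a test with
$$\mathrm E_\mu g-\mathrm E_Qg\ge\varepsilon.$$
The critic may be adaptive and computationally unbounded. Its tests remain available until the learner halts.

**HMM Distillation Problem.** Given $n,r,\varepsilon,\delta$, examples from an unknown distribution $\mu$ of rank at most $r$, and a critic, find with probability $1-\delta$ a predictor that the critic accepts.

**Theorem 3.** *The HMM Distillation Problem is solvable in time polynomial in $n,r,1/\varepsilon,1/\delta$. In particular, the bound on the size of the predictor does not depend on the complexity of the tests.*

**Corollary 4.** *Given examples from $\mu$ of rank at most $r$, the following can be done in polynomial time, with probability $1-\delta$.*

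*(i) Regard the last symbol as a label of the others. Given any black-box classifier $f$, find a circuit whose classification error under $\mu$ exceeds that of $f$ by at most $\varepsilon$.*

*(ii) Given a black box for the probabilities $W(x)$ of any distribution $W$ on $\Sigma^n$, find a predictor $Q'$ with $\mathrm{KL}(\mu\|Q')\le\mathrm{KL}(\mu\|W)+\varepsilon$.*

The proof of Theorem 3 rests on two auxiliary theorems. The first builds a predictor from the current features. The second finds new features when this predictor fails a test. Let $N=\lceil N_0nr/(\varepsilon\delta)\rceil$, where $N_0$ is a sufficiently large absolute constant, and put
$$\lambda=N^{-2},\qquad R=N^3,\qquad B=N^9,\qquad\tau=N^{-11}.$$
Thus $\tau B=\lambda$. We use the modified logarithm
$$\ell(s)=\ln\max(s,\tau)-\tau^{-1}\min(1,s^-/\tau).$$
It is nondecreasing and $\tau^{-2}$-Lipschitz. For all real $s$ and all $b\ge\tau$ it satisfies
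$$\exp\ell(s)\le s^++\tau,\qquad s(\ell(s)-\ln b)\ge s^+-b+\tau^{-1}(s^--\tau)^+.\tag{2}$$
For $s>0$ the second inequality follows from $s\ln(s/b)\ge s-b$. For $s\le0$ its left side is at least $\tau^{-1}|s|\min(1,|s|/\tau)$, which suffices.

The predictor works as follows. Having read a word $w$, it holds a signed weighting $\chi_w$ of the prefixes of length $|w|$, and it expects the future to resemble the futures of examples weighted in this way. Their density is $K\chi_w$, which it approximates by a function $k_w$. After a further symbol it keeps only the examples that continue with that symbol, and obtains a density $p$. Repeating this would soon exhaust the examples. So it replaces $p$ by the density of a new weighting of bounded norm, chosen so that the features cannot detect the logarithm of the ratio of the two densities.

**Definition 2.** A *filter* assigns to each word $w$ of length $i\le n$ functions $\chi_w$ on $\Sigma^i$ and $k_w$ on $\Sigma^{n-i}$. Both equal 1 when $w$ is empty. To each nonempty $w=ua$, with $a\in\Sigma$, it also assigns a function $p_w$ on $\Sigma^{n-i}$ and a number $z_w\ge\lambda$. Put
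$$\bar p_w=\max(p_w/z_w,\tau),\qquad y_w=\ell(k_w)-\ln\bar p_w,\qquad\xi_w(u'a')=(\chi_u(u')+\lambda)1_{a'=a}.$$
For every nonempty $w$ we require:

- (F1) $\|\chi_w\|\le R-1$ and $\|k_w-PK\chi_w\|\le\tau$.
- (F2) $\|p_w-PK\xi_w\|\le\tau$ and $z_w\le\mathrm Ep_w^++2\lambda$.
- (F3) $\mathrm Ek_w^+\le1+3\tau$ and $\mathrm Ek_w^-\le4\tau$.
- (F4) $\|SK^*Py_w\|\le5/R$.
- (F5) $-2/\tau\le y_w\le N/2$ everywhere.

The distribution of the filter is given by $Q(a|u)=z_{ua}/Z_u$, where $Z_u=z_{u0}+z_{u1}$.

**Theorem 5.** *Suppose that each list has at most $N^{38}$ features, with rational values of polynomial length bounded in absolute value by $2/\tau$. From $N^{O(1)}$ fresh examples and the values of the features on their prefixes and suffixes, one can construct in time $N^{O(1)}$ a program with the following properties.*

*(i) On input $w$ it computes $z_w$ and the coefficients of $k_w$ and $p_w$ as linear combinations of the suffix features. It runs in time $N^{O(1)}$ and evaluates no features.*

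*(ii) Condition (F5) always holds, and with probability $1-N^{-38}$ the program defines a filter.*

*Proof.* A hat indicates that $\mu$ is replaced by the empirical distribution of the examples. The program stores the table of feature values on these examples. Let $\zeta\le\tau/R$ be a small inverse power of $N$, to be fixed below.

We define $\chi_w=\phi^Tc_w$ by induction on $|w|$, maintaining the bound $|c_w|\le R$ in Euclidean norm. For $w=ua$ of length $i$, put
$$p_w=\psi^T\hat J^{-1}\hat{\mathrm E}[\psi(x_{>i})\xi_w(x_{\le i})],\qquad z_w=\hat{\mathrm E}p_w^++\lambda.$$
Then $\hat{\mathrm E}\bar p_w\le1+\tau$. For a vector $c$ let $k^c=\psi^T\hat J^{-1}\hat Cc$. Let $L$ be an antiderivative of $\ell$, and consider
$$F(c)=2R^{-2}c^T\hat Gc+\hat{\mathrm E}[L(k^c)-k^c\ln\bar p_w].$$
Its gradient is
$$\nabla F(c)=4R^{-2}\hat Gc+\hat C^T\hat J^{-1}\hat{\mathrm E}[\psi\,(\ell(k^c)-\ln\bar p_w)].\tag{3}$$
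The function $F$ is $4R^{-2}$-strongly convex. Both $|\nabla F(0)|$ and the Lipschitz constant of $\nabla F$ are $N^{O(1)}$. So gradient descent with a fixed polynomial number of bits finds in polynomial time a vector $c=c_w$ with $|\nabla F(c)|\le\zeta$. Set $k_w=k^{c}$.

Taking the inner product of (3) with $c$ and using (2), we get
$$4R^{-2}c^T\hat Gc+\hat{\mathrm E}k_w^++\tau^{-1}\hat{\mathrm E}(k_w^--\tau)^+\le1+\tau+\zeta|c|.$$
Since $\hat G\succeq I$, this forces $|c|\le R$. The right side is then at most $1+2\tau$, so
$$\hat{\mathrm E}\chi_w^2\le R^2/2,\qquad\hat{\mathrm E}k_w^+\le1+2\tau,\qquad\hat{\mathrm E}k_w^-\le3\tau.\tag{4}$$
The coefficients and values of $k_w$ and $p_w$, and the numbers $z_w$, are bounded by $N^{O(1)}$, with an exponent independent of $\zeta$. Hence $-1/\tau-O(\ln N)\le y_w\le O(\ln N)$, which gives (F5).

It remains to remove the hats. We require empirical and true means to differ by at most $\zeta$ for the following functions, at every position and for both symbols $a$:

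- the entries of $\phi\phi^T$, $\psi\psi^T$, $\psi\phi^T$, $\psi1_{x_i=a}$ and $\psi1_{x_i=a}\phi(x_{<i})^T$;
- the functions $(\alpha^T\psi)^\pm$ and $\psi_j\cdot\big(\ell(\alpha^T\psi)-\ln\max(\beta^T\psi/z,\tau)\big)$, for all $\alpha$, $\beta$ and $z\ge\lambda$ within the bounds just found.

These functions are bounded by $N^{O(1)}$ and are $N^{O(1)}$-Lipschitz in their $O(N^{38})$ parameters. By Hoeffding's inequality on a net of size $(N/\zeta)^{O(N^{38})}$, polynomially many examples meet the requirement with probability $1-N^{-38}$.

Assume that it is met. The matrices $G,J,\hat G,\hat J$ all dominate $I$, so inversion magnifies their errors only polynomially. By (1), both $\|k_w-PK\chi_w\|$ and $\|p_w-PK\xi_w\|$ are at most $N^{O(1)}\zeta$. Also by (1),
$$SK^*Py_w=\phi^TG^{-1}C^TJ^{-1}\mathrm E[\psi y_w],$$
and by (3) this is within $N^{O(1)}\zeta$ of $-4R^{-2}\chi_w$. The exponents here do not depend on $\zeta$. For a sufficiently small inverse power $\zeta$, these estimates and (4) give (F1)–(F4) for all $w$. □

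Now fix a filter and a test $g$. Define $e_n,\dots,e_0:\Sigma^n\to(0,B]$ by $e_n=\exp(\varepsilon g)$ and
$$e_{i-1}(uav)=\min\Big(B,\ e_i(uav)\,\frac{\exp y_{ua}(v)}{Z_u}\Big),\qquad|ua|=i.\tag{5}$$
Thus the test is carried backwards, and at each position it is multiplied by the correction that the filter made there. For $|u|=i-1$ put
$$t_u(av)=e_{i-1}(uav),\qquad s_u(av)=1_{p_{ua}(v)>0}.$$

Choose $j\in\{0,\dots,n\}$ uniformly. Draw the first $j$ symbols of a string $x$ from $\mu$, and the remaining ones using $Q(\cdot|\cdot)$. Independently draw $x'\sim\mu$. For each $1\le i\le n$, with $u=x_{<i}$, we obtain eight random *candidates*:

- the suffix features $t_u$ and $s_u$ at position $i-1$;
- the suffix features $t_u(0\,\cdot)$, $t_u(1\,\cdot)$, $s_u(0\,\cdot)$, $s_u(1\,\cdot)$ and $y_{x_{\le i}}$ at position $i$;
- the prefix feature $w\mapsto y_w(x'_{>i})$ at position $i$.

All are bounded by $2/\tau$ in absolute value.

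**Theorem 6.** *If $\mathrm E_\mu g-\mathrm E_Qg\ge\varepsilon$, then one of the $8n$ candidates has expected squared novelty greater than $N^{-12}$.*

*Proof.* Suppose not. Conditioned on any value of $j$, the novelty of each candidate then has root mean square at most $\sqrt{n+1}\,N^{-6}\le\lambda/R$. We will bound $\mathrm E_\mu e_0$ from above and $\mathrm E_\mu\ln e_0$ from below.

*Step 1: moving by one symbol.* Let $|u|=i-1<n$ and $t:\Sigma^{n-i+1}\to[0,B]$. By the definition of $K$,
$$\langle K\chi_u+\lambda,t\rangle=\sum_a\langle K\xi_{ua},t(a\,\cdot)\rangle.$$
If $\|f\|\le R$ and $h$ is a function of suffixes, then
$$|\langle Kf-PKf,h\rangle|=|\langle f,K^*(I-P)h\rangle|\le R\,\mathrm{nov}(h).$$
We apply this to $\chi_u$ and to both $\xi_{ua}$. (For empty $u$ we have $k_u=K\chi_u$ exactly.) Using (F1)–(F3) and $\tau B=\lambda$, we obtain
$$\Big|\langle k_u^++\lambda,t\rangle-\sum_a\langle p_{ua},t(a\,\cdot)\rangle\Big|\le\Delta(t),\tag{6}$$
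where
$$\Delta(t)=7\lambda+R\big(\mathrm{nov}(t)+\mathrm{nov}(t(0\,\cdot))+\mathrm{nov}(t(1\,\cdot))\big).$$
For $u=x_{<i}$, both $\Delta(t_u)$ and $\Delta(s_u)$ have mean at most $10\lambda$, conditioned on any value of $j$.

*Step 2: the upper bound.* For $|w|=i$ define the nonnegative numbers
$$\alpha(w)=\langle k_w^+,e_i(w\,\cdot)\rangle,\qquad\beta(w)=\langle1,e_i(w\,\cdot)\rangle.$$
From $p_{ua}^+\le z_{ua}\bar p_{ua}$, (2) and (5), we have pointwise
$$p_{ua}(v)\,e_{i-1}(uav)\le Q(a|u)\,(k_{ua}^+(v)+\tau)\,e_i(uav).$$
So (6), applied to $t_u$, gives
$$\alpha(u)+\lambda\beta(u)\le\sum_aQ(a|u)\alpha(ua)+\lambda+\Delta(t_u).$$
For $|x|=n$ we have $\alpha(x)\le(1+3\tau)e_n(x)$ by (F3), and $1\le e_n<2$. Fix $j<n$. Iterating the last display along the symbols drawn from $Q$ yields
$$\mathrm E_\mu[\alpha(x_{\le j})+\lambda\beta(x_{\le j})]\le\mathrm E[e_n(x)\mid j]+12n\lambda.\tag{7}$$
For $j=0$ this implies
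$$\mathrm E_\mu e_0\le\mathrm E_Qe_n+12n\lambda.\tag{8}$$

For every $j<n$, (7) also shows that $\mathrm E_\otimes e_j=\mathrm E_\mu\beta(x_{\le j})\le3/\lambda$, where the product is taken at position $j$. By Markov's inequality and Lemma 1, the truncation in (5) is therefore rare:
$$\Pr_\mu[e_j=B]\le\sqrt{3r/(\lambda B)}\le2N^{-3}.\tag{9}$$

*Step 3: the lower bound.* Now condition on $j=n$, so that $x\sim\mu$. Write $x=uav$ with $|ua|=i$. By (F5) and $Z_u\ge2\lambda$ we have $y_{ua}(v)-\ln Z_u\le N$. Since $e_i\le B$, it follows that
$$\ln e_{i-1}(x)\ge\ln e_i(x)+y_{ua}(v)-\ln Z_u-N\,1_{e_{i-1}(x)=B}.$$
We estimate the means of the last three terms. Lemma 3 and (F4) give
$$|\mathrm E_\mu y_{ua}(v)|\le\sqrt r\,(2\lambda/R+5/R)\le7\lambda.$$
By (F2), (F3), and (6) applied to $s_u$,
$$Z_u\le\sum_a\langle p_{ua},s_u(a\,\cdot)\rangle+4\lambda\le1+6\lambda+\Delta(s_u),$$
so $\mathrm E_\mu\ln Z_u\le16\lambda$. By (9), the last term costs at most $2\lambda$. Summing over $i$, we obtain
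$$\mathrm E_\mu\ln e_0\ge\varepsilon\,\mathrm E_\mu g-25n\lambda.$$

On the other hand, Jensen's inequality, (8), the bound $\mathrm E_Qe_n\ge1$ and Hoeffding's lemma give
$$\mathrm E_\mu\ln e_0\le\ln\mathrm E_Qe_n+12n\lambda\le\varepsilon\,\mathrm E_Qg+\varepsilon^2/8+12n\lambda.$$
Hence $\mathrm E_\mu g-\mathrm E_Qg\le\varepsilon/8+37n\lambda/\varepsilon<\varepsilon$, a contradiction. □

*Proof of Theorem 3.* Start with empty lists, and repeat the following round at most $N^{37}$ times.

1. Construct the program of Theorem 5 from fresh examples, and submit its predictor $Q$ to the critic.
2. If $Q$ is accepted, output it.
3. Otherwise, draw the $8n$ candidates for the returned test and append all of them to their lists.

Each candidate is stored as a deterministic procedure that computes it to within $N^{-6}/2$, with rational values in $[-2/\tau,2/\tau]$. From then on the feature is the function computed by this procedure, so rounding errors do not propagate. Rounding changes the novelty by at most $N^{-6}/2$. No list grows beyond $7N^{37}\le N^{38}$ features.

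Call a round *productive* if the program defines a filter and the critic does not accept. The total potential $\sum_iV_i$ lies in $[0,N]$, and by Lemma 2 it never increases. The final lists of a round do not depend on the order in which candidates are appended, so we may regard the candidate from Theorem 6 as appended first. Conditioned on the history up to step 3, a productive round therefore lowers the potential in expectation by at least
$$\frac{N^{-12}/4}{1+4/\tau^2}\ge N^{-35}.$$
The expected number of productive rounds is thus at most $N^{36}$, and the probability that all $N^{37}$ rounds are productive is at most $1/N$. The probability that some program fails to define a filter is also at most $1/N$. So the critic accepts with probability at least $1-2/N\ge1-\delta$.

We must check that the features can be evaluated in polynomial time, although they are defined in terms of each other.

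A prefix feature $w\mapsto y_w(x'_{>i})$ requires one run of an earlier program on $w$, together with the stored values of the suffix features at $x'_{>i}$.

A suffix feature, evaluated at $v$, runs one earlier program along a stored prefix followed by $v$, and makes at most one call to an earlier test. By (5), it needs the values of older suffix features *only at suffixes of this same $v$*. Hence all suffix features can be evaluated at all suffixes of a given string, in order of creation, at polynomial cost per feature.

The programs themselves have a fixed polynomial size and call neither features nor tests. So the algorithm runs in polynomial time, and its output is a predictor. □

*Proof of Theorem 2 and Corollary 4.* Suppose that for every predictor $Q$ we specify a constant number of tests that we can evaluate. We simulate a critic by estimating each difference $\mathrm E_\mu g-\mathrm E_Qg$ to within $\gamma/4$. It accepts if all estimates are at most $\gamma/2$ in absolute value, and otherwise returns an offending $g$ or $1-g$. With high probability the estimates are accurate in all rounds. Theorem 3, with accuracy $\gamma/4$, then yields a predictor $Q$ for which all its own specified tests satisfy $|\mathrm E_\mu g-\mathrm E_Qg|\le\gamma$.

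For Theorem 2, let $\mathcal N$ be $\mathcal U$ or the distribution of the second HMM. Define $\mu$ on $\Sigma^{n+1}$ by $\mu(x1)=\mathcal D_M(x)/2$ and $\mu(x0)=\mathcal N(x)/2$. It has rank at most $2r$, and we can sample from it. Put $\eta=\varepsilon/9$, $\gamma=\eta^2$ and
$$H=\{x\in\Sigma^n:Q(1|x)\ge\eta\}.$$
As tests take the indicators of
$$A_1=\{x1:x\notin M\},\qquad A_2=\{x1:x\notin H\},\qquad A_3=(H-M)\times\Sigma.$$
Each can be evaluated with at most one membership query. Since $\mu(A_1)=0$, we get $Q(A_1)\le\gamma$. By the definition of $H$ we have $Q(A_2)\le\eta$ and $Q(A_3)\le Q(A_1)/\eta\le\eta$. Therefore
$$\Pr_{\mathcal D_M}[M-H]+\Pr_{\mathcal N}[H-M]\le2\mu(A_2)+2\mu(A_3)\le4(\eta+\gamma)<\varepsilon.$$

For Corollary 4(i), let $h$ predict the label that is more likely under $Q$. Test the events that $f$ errs and that $h$ errs, with $\gamma=\varepsilon/2$. Under $Q$ the error of $h$ is at most that of $f$, and the claim follows.

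For (ii), let $\eta=\varepsilon/4$ and $Q'=(1-\eta)Q+\eta\,\mathcal U$, which is again given by a predictor. The function $h=\ln(\eta+W/Q')$ takes values in a known interval of length $\Lambda=O(n+\ln(1/\eta))$. Rescale it to a test, and take $\gamma=\eta/\Lambda$. By Jensen's inequality,
$$\mathrm E_Qh\le\ln\big(\eta+1/(1-\eta)\big)\le3\eta.$$
Hence $\mathrm E_\mu\ln(W/Q')\le\mathrm E_\mu h\le4\eta=\varepsilon$. □

Theorem 1 is a special case of Corollary 4(ii). Define $W(a|u)$ by Laplace's add-one rule from $m$ conditional samples, drawn when $u$ is first needed and then remembered. The expected value of $\mathrm{KL}(\mu\|W)$ is at most $n/(m+1)$, and the inequalities of Markov and Pinsker finish the argument. In Corollary 4, however, $W$ need not be close to $\mu$ or have low rank, and only the probabilities of complete strings are queried.

Both resources in Theorem 2 are needed. Without queries the problem is hard by [13] under the assumption of [5], and without examples one cannot even find the single string generated by a deterministic HMM. We have made no attempt to optimize the degree of the polynomial, which is large. We do not know whether the hypothesis can be taken to be a HMM of polynomial size.
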